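# Optimal Designs and a Lower Bound for Nearest-Neighbor Surrogate Models in Bayesian Inverse Problems involving Elliptic PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Galaviz, Christen and Capella replace the forward map of an elliptic inverse problem by an inverse-distance average of the $k$ nearest among $n$ precomputed solutions. For $d$ parameters and weights $\|\theta-\theta_i\|^{-\gamma}$, their estimates give a posterior error of order at best $n^{-\gamma/d}$. We study how far the choice of the design and of $k$ can improve this rate. We assume a parameter cube of dimension $d\ge2$, a prior density bounded above and below, fixed Gaussian noise, and a $C^2$ observation map satisfying a curvature condition. We prove that, for every design, the total variation error averaged over the data is at least a constant times
$$k^{-1}(k/n)^{1/d}+(k/n)^{2/d}.$$
This holds for every norm if $0\le\gamma<1$, and for the maximum norm if $\gamma=1$. For the maximum norm, periodic lattice designs attain the bound for all $n$ and $k$, without logarithmic factors. The optimal rate is then $n^{-2/(d+1)}$, whereas Cartesian grids cannot beat $n^{-1/d}$. We verify the assumptions for electrical impedance tomography with $d$ concentric layers of generic radii and sufficiently rich measurements.

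## 1 Introduction

Sampling the posterior distribution of an inverse problem requires many evaluations of the forward map. When each evaluation solves a partial differential equation (PDE), one often solves the equation only at $n$ parameter values, called the design, and samples with a surrogate built from these solutions. The worth of such a method depends on how fast the posterior error decreases with $n$.

The Physics-Based Surrogate Model of Galaviz, Christen and Capella [1] averages the solutions at the $k$ design points nearest to the parameter $\theta$. Nearness and weights are both determined by a modulus of continuity $G$ of the bilinear form. It is shown in [1] that the posterior error is $O(\epsilon)$ if all $k$ neighbors of every $\theta$ satisfy $G(\theta,\theta_i)\le\epsilon$. For $G=\|\theta-\theta'\|^\gamma$, volume counting forces $\epsilon\ge c(k/n)^{\gamma/d}$. This estimate therefore favors a small $k$, and it does not distinguish between evenly spread designs.

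Earlier work on related methods falls into three groups. In scattered data approximation, inverse-distance averaging goes back to Shepard [2], and Farwig [3] analyzed its global version. These formulas reproduce constants but not linear functions, and the standard bounds are at most of first order in the spacing of the nodes.

In nonparametric regression, the design is usually random. The closest results known to us concern the unweighted $k$-nearest-neighbor average without noise; see Biau and Devroye [4, Chapter 15] and the estimates of Ayano [5]. The centroid of the neighbors fluctuates by $k^{-1/2}(k/n)^{1/d}$, and curvature contributes $(k/n)^{2/d}$. Balancing the two gives $n^{-2/(d+2)}$ at interior points. Singular weights are studied for noisy data in [6]. These works do not optimize the design.

In computer experiments, Latin hypercubes [7] and lattices [8, 9] are standard designs. They are usually selected for their integration error or their space-filling properties, and neither criterion gives the error of a nearest-neighbor average.

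In this paper we bound the error from below over all designs, and we construct designs that attain the bound. Under the assumptions of Section 3.1, and with $G=\|\theta-\theta'\|_\infty^\gamma$, the orders of the posterior error are as follows.

| Design and number of neighbors | Order |
|---|---|
| Best guarantee in [1] | $n^{-\gamma/d}$ |
| Best design, bounded $k$ | $n^{-1/d}$ |
| Cartesian grid, best $k$ | $n^{-1/d}$ |
| Best design, best $k$ | $n^{-2/(d+1)}$ |

The last three orders are exact, and the last one improves on $n^{-2/(d+2)}$ in every dimension $d\geq 2$. For $\gamma<1$, no other norm does better. The results include the unweighted average, $\gamma=0$. The designs of [1] are presented there as an alternative to Latin squares and low-discrepancy sets. It turns out that the optimal rate is attained by repeating a suitable Latin hypercube periodically.

Section 2 fixes the notation. Section 3 contains the design, the error estimates and their consequences for the posterior. Section 4 treats two problems in electrical impedance tomography (EIT), and Section 5 discusses the scope of the results.

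## 2 General setting and notations

Let $\Theta=[0,1]^d$ with $d\ge2$. For $\theta\in\Theta$, let $u_\theta$ solve the coercive problem $\mathcal A_\theta(u,v)=\mathcal L(v)$ for all $v$ in a Hilbert space $V$. Given a linear observation operator $\mathcal H$, put $\mathcal G(\theta)=\mathcal H(u_\theta)\in\mathbb R^m$. The data are
$$y=\mathcal G(\theta)+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I),$$
with $\sigma>0$ fixed. The prior density $\pi$ is bounded above and below by positive constants. We write $P_Y$ for the density of the data and $P_{\Theta|Y}$ for the posterior.

Coordinates of vectors in $\mathbb R^d$ are written as superscripts. The symbol $|\cdot|$ denotes Euclidean length or Lebesgue measure, and $Q(a,s)=a+[-s,s]^d$. Positive constants $c,C$ may depend on the problem, the norm and $\gamma$, but never on $n$, $k$ or the design. We write $A\asymp B$ if $cB\le A\le CB$.

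## 3 Main results

### 3.1 The surrogate model and the assumptions

The method of [1] starts from an estimate
$$\sup_{\|v\|_V\le1}|\mathcal A_\theta(u,v)-\mathcal A_{\theta'}(u,v)|\le C\,G(\theta,\theta')F(u).\tag{1}$$
We work under three assumptions.

First, $G(\theta,\theta')=g(\|\theta-\theta'\|)$, and at least one of the following holds.

- **(G1)** The norm is arbitrary, $g$ is positive and nondecreasing on $(0,\infty)$, and $g(s)/s^\gamma$ is nonincreasing for some $\gamma\in[0,1)$.
- **(G2)** The norm is the maximum norm, and $g(s)=s^\gamma$ for some $\gamma\in[0,1]$.

Exponents above one are of no interest, since (1) would then make the form independent of $\theta$. In both cases, the weight $w=1/g$ satisfies
$$w(s)\le w(t)\max(1,t/s)\qquad\text{for all }s,t>0.\tag{2}$$

Second, $\mathcal G\in C^2(\Theta)$, and $\beta(\theta)=1/F(u_\theta)$ is positive and Lipschitz.

Third, for lower bounds only, we assume a curvature condition.

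- **(C)** There are $\theta^*\in\Theta$ and $\nu^*\in\mathbb R^m$ such that $D\mathcal G(\theta^*)$ is injective and $\nu^*\cdot\mathcal G$ has its unique minimum over $\Theta$ at $\theta^*$, with zero gradient and positive definite Hessian.

**Definition 1.** Let $1\le k\le n$. A *design* $\mathcal D$ is a list of at least $k$ and at most $n$ distinct points $\theta_i\in\Theta$. Put $z_i=\theta_i-\theta$ and $\rho_i=\|z_i\|$. We say that $i$ *precedes* $j$ if $\rho_i<\rho_j$, or if $\rho_i=\rho_j$ and $i<j$. Let $\mathcal I_\theta$ consist of the first $k$ indices in this order. For $\theta\notin\mathcal D$, the surrogate of [1] is
$$\hat{\mathcal G}(\theta)=\frac{\sum_{i\in\mathcal I_\theta}w(\rho_i)\beta(\theta_i)\,\mathcal G(\theta_i)}{\sum_{i\in\mathcal I_\theta}w(\rho_i)\beta(\theta_i)}.$$

We write
$$e=\hat{\mathcal G}-\mathcal G,\qquad r(\theta)=\max_{i\in\mathcal I_\theta}\rho_i,\qquad \ell=(k/n)^{1/d}.$$
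The function $r$ is $1$-Lipschitz for the chosen norm.

### 3.2 Moments of the surrogate's coefficients

The error is governed by three sums, which do not involve the PDE:
$$W=\sum_{i\in\mathcal I_\theta}w(\rho_i),\qquad M=\sum_{i\in\mathcal I_\theta}w(\rho_i)z_i,\qquad S=\sum_{i\in\mathcal I_\theta}w(\rho_i)\rho_i^2.$$

**Lemma 1.** *On $\Theta\setminus\mathcal D$ we have $|e|\le C(\|M\|+S)/W$. Under (C), there is a cube $U\subset\Theta$, independent of $\mathcal D$ and $k$, such that $|e|\ge c(\|M\|+S)/W$ on $U\setminus\mathcal D$.*

*Proof.* Let $\widetilde W\asymp W$ be the denominator in Definition 1. By Taylor's formula,
$$\beta(\theta_i)\big(\mathcal G(\theta_i)-\mathcal G(\theta)\big)=\beta(\theta)D\mathcal G(\theta)z_i+O(\rho_i^2).$$
Summing with the weights $w(\rho_i)$ gives
$$|\widetilde We-\beta\,D\mathcal G\,M|\le CS,\tag{3}$$
and the upper bound follows.

For $\theta$ near $\theta^*$, let $\nu(\theta)$ be the projection of $\nu^*$ onto the orthogonal complement of the range of $D\mathcal G(\theta)$. It is continuous, and $\nu(\theta^*)=\nu^*$. For $\theta$ close enough to $\theta^*$,
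$$\nu(\theta)\cdot\big(\mathcal G(\theta')-\mathcal G(\theta)\big)\ge c\|\theta'-\theta\|^2\qquad\text{for all }\theta'\in\Theta.\tag{4}$$
Indeed, for $\theta'$ in a fixed small neighborhood of $\theta^*$, the left side is uniformly convex and vanishes with its gradient at $\theta'=\theta$. Outside that neighborhood, it is bounded below by a positive constant when $\theta=\theta^*$, and hence also for nearby $\theta$.

Choose a cube $U$ on which (4) holds and $D\mathcal G$ is uniformly injective. Summing (4) over the neighbors gives $S\le CW|e|$. Then (3) gives $\|M\|\le CW|e|$. ∎

### 3.3 Design construction

In this subsection we assume (G2). Let $K$ be the $\mathbb Z^d$-periodic extension of $z/\|z\|^\gamma$ from $(-\frac12,\frac12)^d$. We seek $k$ points over which almost every translate of $K$ has a sum bounded independently of $k$. The proof uses the classical averaging over generating vectors of lattice rules, due to Korobov and Hlawka (see [8]).

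**Proposition 1.** *For every $k\ge1$ there is a set $P\subset[0,1)^d$ of $k$ points such that*
$$\Big\|\sum_{x\in P}K(x-\theta)\Big\|\le C\qquad\text{for almost every }\theta.\tag{5}$$
*If $k$ is prime, then $P=\{av/k \bmod 1: 0\le a<k\}$ has this property for at least half of the vectors $v\in\{1,\dots,k-1\}^d$.*

*Proof.* Let $k$ be prime and draw $v$ uniformly. We treat the component $K^1$. The two conditions that we impose on $v$ serve equally for the other components.

Define
$$\psi(s)=\min(s^{-\gamma},2^\gamma)-\min(s^{-\gamma},1)=\int_{1/2}^1\gamma t^{-\gamma-1}\mathbf 1_{\{s\le t\}}\,dt,\qquad \phi(z)=z^1\psi(\|z\|).$$
The function $\phi$ is continuous, odd, and supported in $[-1,1]^d$. Choose the integer $J$ with $2^{Jd}\le k<2^{(J+1)d}$. By telescoping, for $\|z\|<\frac12$,
$$K^1(z)=2^\gamma z^1+\sum_{j=1}^J2^{-j(1-\gamma)}\phi(2^jz)+z^1\big(\|z\|^{-\gamma}-2^{(J+1)\gamma}\big)_+.\tag{6}$$
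We sum the three parts of (6) over $P-\theta$ separately.

*The first part.* The first coordinates of $P-\theta$, reduced to $(-\frac12,\frac12)$, are $k$ points with spacing $1/k$. Their sum has modulus at most $\frac12$.

*The third part.* This function is bounded by $1$ and vanishes for $\|z\|\ge k^{-1/d}$. For $a\not\equiv0 \pmod k$, the vector $av\bmod k$ is uniform on $\{1,\dots,k-1\}^d$. Hence $av/k$ lies within $k^{-1/d}/8$ of $\mathbb Z^d$ with probability at most $2^{-d}/k$. With probability at least $3/4$, the set $P$ is therefore $k^{-1/d}/8$-separated on the torus. In that event only boundedly many terms are nonzero.

*The second part.* Put $\langle s\rangle=1+|s|$ and
$$b(\xi)=\sum_{\epsilon\in\{\pm1\}^d}\langle\epsilon\cdot\xi\rangle^{-1}\prod_{l=1}^d\langle\xi^l\rangle^{-1}.$$
We claim that $|\hat\phi|\le Cb$. With $A_q(t,s)=\int_{-t}^tu^qe^{-2\pi isu}\,du$ for $q=0,1$, we have
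$$\hat\phi(\xi)=\int_{1/2}^1\gamma t^{-\gamma-1}A_1(t,\xi^1)\prod_{l\ge2}A_0(t,\xi^l)\,dt.$$
Each factor can be written as
$$A_q(t,s)=\sum_\pm a_\pm(t,s)e^{\pm2\pi ist},\qquad |a_\pm|+|\partial_ta_\pm|\le C/\langle s\rangle.$$
For $|s|\ge1$ this follows by explicit integration, and for $|s|<1$ we take $a_-=0$. Expanding the product and integrating by parts once in $t$, when $|\epsilon\cdot\xi|\ge 1$, proves the claim.

Fix $p$ with $d/(d+1)<p<1$. Any $d$ of the forms $\xi^1,\dots,\xi^d,\epsilon\cdot\xi$ are coordinates with Jacobian $\pm1$. Where one form is largest in modulus, the product of all $d+1$ factors $\langle\cdot\rangle^{-p}$ is at most the product of $\langle\cdot\rangle^{-p(1+1/d)}$ over the other forms. Thus $b^p$ is integrable. Since $b$ varies by a bounded factor on unit cubes,
$$\sum_{\xi\in\mathbb Z^d}b(2^{-j}\xi)^p\le C2^{jd}\qquad(j\ge0).\tag{7}$$

Let $\Lambda=\{\xi\in\mathbb Z^d\setminus\{0\}:\xi\cdot v\equiv0 \pmod k\}$. The Fourier series of the second part converges absolutely, and $\hat\phi(0)=0$. Its sum over $P-\theta$ is therefore bounded in modulus by
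$$Ck\sum_{j=1}^J\sum_{\xi\in\Lambda}2^{-jd}b(2^{-j}\xi)=Ck(X_0+X_1),$$
where $X_0$ collects the frequencies in $k\mathbb Z^d$ and $X_1$ the others.

For $T\ge1$ and $\eta\in\mathbb Z^d\setminus\{0\}$ we have $b(T\eta)\le2b(\eta)/T$. Taking $T=2^{-j}k$ gives
$$X_0\le Ck^{-1}\sum_{j\ge1}2^{-j(d-1)}\le C/k.$$
A frequency outside $k\mathbb Z^d$ belongs to $\Lambda$ with probability at most $1/(k-1)$. By (7) and the subadditivity of $s\mapsto s^p$,
$$\mathbb E X_1^p\le\frac Ck\sum_{j=1}^J2^{jd(1-p)}\le Ck^{-p}.$$
By Markov's inequality, $X_1\le C/k$ with probability at least $3/4$. Both conditions on $v$ hold with probability at least $1/2$, which proves the prime case.

The case $k=1$ is trivial. By Schnirelmann's theorem [10], there is an absolute constant $s_0$ such that every integer $k\ge2$ is a sum of at most $s_0$ primes. We take the union of disjoint translates, on the torus, of the corresponding sets. ∎

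**Definition 2.** Let $N=\lfloor(n/k)^{1/d}\rfloor$ and $h=1/N$, so that $h\le2\ell$. With $P$ as in Proposition 1, the *periodic design* is
$$\mathcal D^*=\{h(x+a):x\in P,\ a\in\{0,\dots,N-1\}^d\}.$$

### 3.4 Error estimates

Proposition 1 makes the sum $M$ no larger than a typical single term. The next two lemmas show that no design makes it essentially smaller.

The first lemma uses the fact that the set of parameters having a given point among their $k$ nearest neighbors is star-shaped. This is known from the study of Brillouin zones [11, 12], and we reprove it along the way.

**Lemma 2.** *Under (G1), for every design and every $\epsilon>0$,*
$$\big|\{\theta\in\Theta:\|M(\theta)\|\le\epsilon\,\ell\,w(\ell)\}\big|\le C\epsilon.$$

*Proof.* Fix an index $i$ and a ray $\theta(t)=\theta_i+tu$, with $\|u\|=1$ and $t>0$, that contains no other design point. This excludes only finitely many directions.

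On the ray, $\rho_i=t$ and each $\rho_j-t$ is nonincreasing. Hence the set of indices preceding $i$ can only grow with $t$. This has two consequences.

- The values of $t$ with $\theta(t)\in\Theta$ and $i\in\mathcal I_{\theta(t)}$ form an interval with endpoints $0$ and some $R_i(u)\ge 0$.
- Those for which $i$ is exactly the $k$-th neighbor form a subinterval $J_i(u)$, on which $\mathcal I_{\theta(t)}$ is constant.

Write Lebesgue measure in polar coordinates as $t^{d-1}dt\,d\varsigma(u)$, with $\varsigma$ a finite measure on the unit sphere of the norm. Every parameter has exactly $k$ neighbors, so
$$\sum_i\int R_i(u)^d\,d\varsigma(u)=dk.\tag{8}$$

Choose a linear functional $\lambda$ of dual norm one with $\lambda(u)=1$. By (G1), $w$ is locally Lipschitz and $s|w'(s)|\le\gamma w(s)$. Also $|d\rho_j/dt|\le1$, $|\lambda(z_j)|\le\rho_j$ and $dz_j/dt=-u$. Therefore, almost everywhere on $J_i(u)$,
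$$-\frac d{dt}\lambda(M)\ge(1-\gamma)W\ge(1-\gamma)\,k\,w(R_i(u)).$$
Together with (2), this shows that the part of $J_i(u)$ where $\|M\|\le\epsilon\ell w(\ell)$ has length at most
$$\frac{2\epsilon\max(\ell,R_i(u))}{(1-\gamma)k}.$$

Every parameter has exactly one $k$-th neighbor. Integrating over $u$ and summing over $i$, we bound the measure in the statement by
$$\frac{2\epsilon}{(1-\gamma)k}\sum_i\int\big(\ell^d+R_i(u)^d\big)\,d\varsigma(u).$$
This is at most $C\epsilon$, by (8) and $n\ell^d=k$. ∎

This argument degenerates at $\gamma=1$, the exponent that arises when conductivity values are inferred. That case needs a different proof.

**Lemma 3.** *Assume (G2) with $\gamma=1$, and let $0<\kappa\le\frac12$. There is $c=c(d,\kappa)>0$ such that, for every design, every $k$ and every $a\notin\mathcal D$,*
$$\big|\{\theta\in Q(a,\kappa r(a)):\|M(\theta)\|\ge c\}\big|\ge c\,r(a)^d.$$

*Proof.* Here $M=\sum_{i\in\mathcal I_\theta}\omega_i$, where $\omega_i=z_i/\rho_i$. This formula makes sense on $\mathbb R^d\setminus\mathcal D$ and is invariant under dilations, so we may assume $r(a)=1$. On $Q=Q(a,\kappa)$ we have $\frac12\le r\le\frac32$. Put $E_\epsilon=\{\theta\in Q:\|M\|>\epsilon\}$. We may assume that
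$$|E_{1/2}|\le\tfrac12|Q(a,\kappa/4)|,\tag{9}$$
since otherwise the claim holds.

*Step 1: integrability of $W$.* If $\theta\in Q$ and $\rho_i(\theta)<\frac12$, then $i\in\mathcal I_a$. Hence $W\le2k+\sum_{i\in\mathcal I_a}\rho_i^{-1}$ on $Q$. Since $\int_E\rho_i^{-1}\le C|E|^{1-1/d}$ and $d\ge2$,
$$\int_EW\le Ck|E|^{1/2}\qquad\text{for measurable }E\subset Q.\tag{10}$$

*Step 2: many indices remain neighbors on a fixed cube.* Define
$$\eta_i=(r-\rho_i)_+,\qquad H=\sum_i\eta_i/\rho_i,\qquad Y=\sum_i\eta_i\omega_i.$$
Then $Y\in W^{1,1}(Q)$ and $\|Y\|\le\frac32H$. Almost everywhere,
$$\nabla\eta_i=\mathbf 1_{\{i\in\mathcal I_\theta\}}(\nabla r-\nabla\rho_i),\qquad \omega_i\cdot\nabla\rho_i=-1,\qquad \operatorname{div}\omega_i=-(d-1)/\rho_i.$$
Ties do not affect the first formula, because $\nabla r=\nabla\rho_i$ almost everywhere on $\{r=\rho_i\}$. It follows that
$$\operatorname{div}Y+(d-1)H=k+M\cdot\nabla r.$$
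As $|M\cdot\nabla r|\le\|M\|\le k$, the right side is nonnegative, and it is at least $k/2$ outside $E_{1/2}$. Test this identity with a smooth nonnegative cutoff supported in $Q(a,\kappa/2)$ and equal to one on $Q(a,\kappa/4)$. By (9),
$$\int_{Q(a,\kappa/2)}H\ge c_1k.$$

Let $0<\tau\le\kappa$. The terms of $H$ with $\eta_i\le\tau$ contribute at most $C\tau k$ to this integral, by (10). The terms with $\rho_i<\tau$ have $i\in\mathcal I_a$ and contribute at most $C\tau^{d-1}k$. Each remaining term is at most $3/(2\tau)$. Fixing $\tau$ small, we obtain a point $a'\in Q(a,\kappa/2)$ and a set $I^*$ of at least $c_2k$ indices with $\eta_i(a')>\tau$. Since $r-\rho_i$ is $2$-Lipschitz,
$$I^*\subset\mathcal I_\theta\qquad\text{for all }\theta\in Q':=Q(a',\tau/2)\subset Q.$$

*Step 3: a small function with only upward jumps.* Let $0<\epsilon<\frac14$. Let $T$ be truncation to $[-1+2\epsilon,1-2\epsilon]$, and let $\Psi(s)=\operatorname{sgn}(s)(|s|-\epsilon)_+$. Move with increasing $\theta^l$ along a line parallel to the $l$-th axis that avoids $\mathcal D$, and consider
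$$\Xi=\Psi(M^l)-\sum_{i\in\mathcal I_\theta}T(\omega_i^l).$$
Clearly $|\Xi|\le3\epsilon k$.

The $\rho_i$ are piecewise affine on the line, so $\mathcal I_\theta$ changes finitely often. At a change, pair the leaving indices with the entering ones. For a leaving $i$ and an entering $j$, we claim that $\omega_i^l=-1$ or $\omega_j^l=1$ at that point. Otherwise $\rho_i$ would be nonincreasing and $\rho_j$ nondecreasing near the point, and $j$ could not overtake $i$.

Each exchange thus raises $M^l$ by $\Delta=\omega_j^l-\omega_i^l\ge0$, and it raises $\Psi(M^l)$ by at least $(\Delta-2\epsilon)_+$. It raises the truncated sum by at most $(\Delta-2\epsilon)_+$, because the interval $[\omega_i^l,\omega_j^l]$ has an endpoint at $\pm1$. Hence all jumps of $\Xi$ are nonnegative.

Between jumps, $\partial_l\omega_i^l=-\rho_i^{-1}\mathbf 1_{\{|\omega_i^l|<1\}}$ almost everywhere, so
$$\partial_l\Xi\ge\sum_{i\in\mathcal I_\theta}\rho_i^{-1}\mathbf 1_{\{|\omega_i^l|<1-2\epsilon\}}-W\mathbf 1_{E_\epsilon}.$$
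We integrate along these lines over $Q'$, sum over $l$, and use (10) to get
$$\frac23\sum_{i\in I^*}\Big|\Big\{\theta\in Q':\min_l|\omega_i^l|<1-2\epsilon\Big\}\Big|\le6d\epsilon k+Ck|E_\epsilon|^{1/2}.\tag{11}$$

If $i\in I^*$, $\theta\in Q'$ and $\min_l|\omega_i^l|\ge1-2\epsilon$, then $\big||z_i^1|-|z_i^2|\big|\le3\epsilon$. This confines $\theta$ to a subset of $Q'$ of measure at most $C\epsilon$. So (11) yields
$$\tfrac23c_2\tau^d\le C\epsilon+C|E_\epsilon|^{1/2}.$$
Taking $\epsilon$ small in terms of $d$ and $\kappa$ gives $|E_\epsilon|\ge c$. ∎

We can now estimate the error of the surrogate.

**Theorem 1.** *Let $d\ge2$ and $1\le k\le n$. Let $\mathcal G$ be $C^2$, and let $\beta$ be positive and Lipschitz.*

*(a) Under (C) and either (G1) or (G2), every design satisfies $|e|\ge c(\ell/k+\ell^2)$ on a set of measure at least $c$.*

*(b) Under (G2), the periodic design satisfies $\int_\Theta|e|\le C(\ell/k+\ell^2)$.*

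*(c) Under (C) and (G2), the grid $\Theta\cap N^{-1}\mathbb Z^d$, with $n=(N+1)^d$ points, satisfies $\int_\Theta|e|\ge cn^{-1/d}$ for every $k$.*

*Proof.* (a) We first find a set $A\subset U$ with $|A|\ge c$ on which $\|M\|\ge c\,\ell w(\ell)$. Under (G1), Lemma 2 provides it.

In the remaining case, $\gamma=1$ and $\ell w(\ell)=1$. Let $U'$ be the cube concentric with $U$ and of half its side. Since $r\le1$ on $\Theta$, we can fix $\kappa$ so that $Q(a,\kappa r(a))\subset U$ for all $a\in U'\setminus\mathcal D$. Vitali's covering lemma selects disjoint cubes of this form with total measure at least $5^{-d}|U'|$. We obtain $A$ by applying Lemma 3 to each of them.

Now let $0<\delta<1$. By (2),
$$W\le w(\ell)\Big(k+\sum_{i:\,\rho_i<\ell}\ell/\rho_i\Big).$$
As $d\ge2$ and $n\ell^d=k$, the right side has integral at most $Ckw(\ell)$. Thus $W\le kw(\ell)/\delta$ outside a set of measure $C\delta$.

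Likewise, outside a set of measure $C\delta^d$, fewer than $k/2$ design points lie within distance $\delta\ell$. Since $s^2w(s)$ is nondecreasing, at such parameters $S\ge\frac12k(\delta\ell)^2w(\ell)$.

Fix $\delta$ so that the two exceptional sets cover at most half of $A$. On the rest of $A$, Lemma 1 gives the claim.

(b) Suppose $Q(\theta,h/2)\subset\Theta$. For almost every such $\theta$, this cube contains exactly one periodic copy of each point of $P$, and these copies are the $k$ nearest neighbors. Hence
$$M=h^{1-\gamma}\sum_{x\in P}K(x-\theta/h),\qquad W\ge kh^{-\gamma},\qquad S\le h^2W.$$
Lemma 1 and (5) give $|e|\le C(h/k+h^2)$. The other parameters form a boundary layer of measure at most $dh$. There $r\le h$, so $|e|\le Ch$. Integrating and using $h\le2\ell$ proves (b).

(c) Put $h=1/N$. By (a), we may assume that $N$ is large. Fix a closed cube $Q_0\subset(0,1)^d$ that misses the hyperplanes $2\theta^l\in\mathbb Z$ and $\theta^l\pm\theta^{l'}\in\mathbb Z$ for $l\ne l'$.

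Consider a cube $Q=h(a+Q_0)\subset U$ with $a\in\mathbb Z^d$. On $Q$, any two of the functions $\pm(\theta^l-hj)$, $j\in\mathbb Z$, are identical or nowhere equal. So $\mathcal I_\theta$ is constant there, and $\operatorname{div}M=-(d-\gamma)W$. Also $\rho_i\ge ch$, so $W$ varies by a bounded factor on $Q$. Testing the divergence identity with a cutoff gives
$$\int_Q\|M\|/W\ge ch^{d+1}.$$
There are at least $ch^{-d}$ such cubes, and Lemma 1 finishes the proof. ∎

### 3.5 Convergence rate of the posterior distribution

Let $\hat P_{\Theta|Y}$ be the posterior computed with $\hat{\mathcal G}$. Since the design is chosen before the data are seen, we measure its error by
$$\mathcal E(\mathcal D,k)=\int_{\mathbb R^m}\big\|P_{\Theta|Y}(\cdot|y)-\hat P_{\Theta|Y}(\cdot|y)\big\|_{TV}\,P_Y(y)\,dy.$$
The following auxiliary lemma transfers Theorem 1 to $\mathcal E$. Its upper bound is standard [13, 14]. Its lower bound starts from the comparison with the logarithm of the density ratio used in [15, Proposition 3.2].

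**Lemma 4.** *For measurable surrogates with values in the convex hull of $\mathcal G(\Theta)$, we have $\mathcal E\asymp\int_\Theta|e|$.*

*Proof.* Let $p(y|\theta)$ and $\hat p(y|\theta)$ be the two likelihoods. For each $y$, the total variation distance is at most $P_Y(y)^{-1}\int|p-\hat p|\,\pi\,d\theta$. Since $\int|p-\hat p|\,dy\le|e|/\sigma$, the upper bound follows.

For $|y|\le1$, both posterior densities and $P_Y(y)$ are bounded above and below by positive constants. The logarithm of the ratio of the densities equals $\sigma^{-2}(y\cdot e-q)$ plus a function of $y$, where $q=e\cdot(\mathcal G+e/2)$. Denoting means over $\Theta$ by bars, we obtain
$$\big\|y\cdot(e-\bar e)-(q-\bar q)\big\|_{L^1(\Theta)}\le C\big\|P_{\Theta|Y}(\cdot|y)-\hat P_{\Theta|Y}(\cdot|y)\big\|_{TV}.$$
Integrate over $|y|\le1$ and use $\int_{|y|\le1}|y\cdot a-b|\,dy\ge c(|a|+|b|)$. This gives
$$\|e-\bar e\|_{L^1}+\|q-\bar q\|_{L^1}\le C\mathcal E.$$

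Replacing $e$ by $\bar e$ changes $q$ by at most $C\mathcal E$ in $L^1$. Hence $\|\bar e\cdot(\mathcal G-\bar{\mathcal G})\|_{L^1}\le C\mathcal E$. By the convex hull assumption, $\bar e$ lies in the span of the vectors $\mathcal G(\theta)-\bar{\mathcal G}$. On this finite-dimensional space, $a\mapsto\|a\cdot(\mathcal G-\bar{\mathcal G})\|_{L^1}$ is a norm. Thus $|\bar e|\le C\mathcal E$. ∎

**Theorem 2.** *In the setting of Section 2, let $\mathcal G$ be $C^2$ and satisfy (C), and let $\beta$ be positive and Lipschitz. Under (G1) or (G2), every design and every $1\le k\le n$ satisfy*
$$\mathcal E(\mathcal D,k)\ge c\Big[\frac1k\Big(\frac kn\Big)^{1/d}+\Big(\frac kn\Big)^{2/d}\Big]\ge c\,n^{-2/(d+1)}.$$
*Under (G2), both bounds are attained:*
$$\inf_{\mathcal D}\mathcal E(\mathcal D,k)\asymp\frac1k\Big(\frac kn\Big)^{1/d}+\Big(\frac kn\Big)^{2/d},\qquad \inf_{\mathcal D,k}\mathcal E(\mathcal D,k)\asymp n^{-2/(d+1)}.$$
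*The optimal order requires $k\asymp n^{1/(d+1)}$. Under (G2), the best order on Cartesian grids is $n^{-1/d}$.*

*Proof.* Combine Theorem 1 with Lemma 4. The first term in the bracket decreases with $k$ and the second increases. Both equal $n^{-2/(d+1)}$ at $k=n^{1/(d+1)}$. On a grid, $k=1$ gives $|e|\le Cn^{-1/d}$. ∎

*Remark.* The restriction $d\ge2$ is necessary. For $d=1$, $\gamma=1$, $k=2$ and equally spaced points, $M$ vanishes identically and the error is $O(n^{-2})$. This is the configuration of the first example in [1].

### 3.6 Algorithm implementation

Under (G2), a design of optimal order is obtained as follows.

1. Choose a prime $k$ and put $h=1/k$.
2. Draw $v$ uniformly from $\{1,\dots,k-1\}^d$ and form the Latin hypercube $P=\{av/k\bmod1: 0\le a<k\}$.
3. Solve the PDE at the $n=k^{d+1}$ points of the periodic design.

With probability at least $1/2$, the posterior error is at most $Ck^{-2}$. When $Q(\theta,h/2)\subset\Theta$, no neighbor search is needed. Apart from ties, the neighbors are the points $h(x+\operatorname{round}(\theta/h-x))$ with $x\in P$, so they are found in $O(dk)$ operations.

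## 4 Examples

As in [1], consider the EIT problem on a disk $B$,
$$\operatorname{div}(\lambda_\theta\nabla u)=0\ \text{ in }B,\qquad \lambda_\theta\,\partial_nu=f\ \text{ on }\partial B,\qquad \int_{\partial B}u=0.$$
The observations are the values of $u$ at $m$ equally spaced boundary points.

### 4.1 Inferring the conductivities of concentric layers

**Inverse problem.** We extend the first example of [1] to $d$ unknowns. Let $B$ be the unit disk, and fix radii $1=R_0>R_1>\dots>R_d>R_{d+1}=0$. On $R_{j+1}<|x|<R_j$ the conductivity is $\lambda_j$, where $\lambda_0=1$ and $\lambda_j=1+\theta^j$ for $j\ge1$. In terms of the polar angle $\alpha$, the current is $f=\sum_{l=1}^Lf_l\cos l\alpha$, with all $f_l\ne0$.

**Continuity estimate.** The Cauchy–Schwarz inequality gives (1) with $G=\|\theta-\theta'\|_\infty$ and $F(u)=\|\nabla u\|_{L^2}$. This is (G2) with $\gamma=1$. The solution is nonzero and depends smoothly on $\theta$, so $\beta$ is positive and Lipschitz.

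**Explicit solution.** We use the classical reflection recursion for layered media. In each layer, the $l$-th mode is a multiple of $(s^l+\chi s^{-l})\cos l\alpha$, where $s=|x|$. Put $\Gamma=\chi s^{-2l}$. The transmission conditions say that $\lambda^{-1}(1+\Gamma)/(1-\Gamma)$ is continuous. If $\Gamma_j$ is the value of $\Gamma$ at the outer edge of layer $j$, then
$$\Gamma_d=0,\qquad \Gamma_{j-1}=t_j\,\frac{\mu_j+\Gamma_j}{1+\mu_j\Gamma_j},\qquad \mu_j=\frac{\lambda_{j-1}-\lambda_j}{\lambda_{j-1}+\lambda_j},\tag{12}$$
where $t_j=q_j^l$ and $q_j=(R_j/R_{j-1})^2$. On the boundary,
$$u_\theta=\sum_{l=1}^L\frac{f_l}{l}Z_l(\theta)\cos l\alpha,\qquad Z_l=\frac{1+\Gamma_0}{1-\Gamma_0}.$$
In particular, $\mathcal G$ is smooth.

**Proposition 2.** *Suppose that $\log R_1,\dots,\log R_d$ are linearly independent over $\mathbb Q$. Then there is $L_0$ such that (C) holds with $\theta^*=0$ whenever $L\ge L_0$ and $m>2L$.*

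*Proof.* Regard the $t_j$ in (12) as independent complex variables in the unit disk. Then $|\Gamma_{j-1}|\le|t_j|$, so
$$Z=\frac{1+\Gamma_0}{1-\Gamma_0}=\sum_{a\in\mathbb N_0^d}c_a(\theta)\,t^a$$
is holomorphic in the unit polydisk, with values in $C^2(\Theta)$. Cauchy's estimates give $\sum_a\|c_a\|_{C^2}\,q^a<\infty$.

Let $\mathcal V$ be the span of all the $Z_l$. We claim that every $c_a$ lies in its $C^2$ closure. Suppose that a continuous functional $\Lambda$ annihilates $\mathcal V$. Then
$$\sum_a\Lambda(c_a)(q^a)^l=0\qquad\text{for all }l\ge1.$$
The numbers $q^a$ are distinct, by the assumption on the radii, and they accumulate only at zero. If some $\Lambda(c_a)$ were nonzero, we could divide by $(q^a)^l$ for the largest such $q^a$ and let $l\to\infty$, reaching a contradiction. The claim follows from the Hahn–Banach theorem.

When $t_{j+1}=\dots=t_d=0$, we have $\Gamma_{j-1}=t_j\mu_j$. Hence, for $s=1,2$, the coefficient of $(t_1\cdots t_j)^s$ in $Z$ has the form
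$$\mu_j^s\,P_{j,s}(\mu_1,\dots,\mu_{j-1})$$
with $P_{j,s}$ smooth. If also $\mu_1=\dots=\mu_{j-1}=0$, then $\Gamma_0=t_1\cdots t_j\mu_j$. Thus $P_{j,s}(0)=2$.

The map $\theta\mapsto\mu$ vanishes at $0$, has an invertible derivative there, and satisfies $|\mu|\ge c|\theta|$ on $\Theta$. The functions $\mu_jP_{j,1}$ therefore have independent gradients at $0$. By the claim, the gradients of finitely many $Z_l$ span $\mathbb R^d$.

By compactness, $P_{j,2}\ge1-C\sum_{i<j}\mu_i^2$ on $\Theta$. Since $|\mu_j|<1$, for small $\delta>0$ the function
$$\Phi=\sum_{j=1}^d\delta^j\mu_j^2P_{j,2}$$
satisfies $\Phi\ge c|\theta|^2$. It vanishes with its gradient at $0$ and has a positive definite Hessian there.

Approximate $\Phi$ in $C^2$ by an element of $\mathcal V$, and cancel the small gradient at $0$ with the finitely many $Z_l$ found above. For a sufficiently close approximation, the resulting element of $\mathcal V$ has its unique minimum at $0$, with zero gradient and positive definite Hessian.

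Let $L_0$ be the largest mode used in the argument. If $L\ge L_0$ and $m>2L$, discrete Fourier inversion expresses $Z_1,\dots,Z_L$ as linear combinations of the observations. This gives (C). ∎

**Error estimates.** Almost all radii satisfy the hypothesis of Proposition 2. For these problems, with $L\ge L_0$ and $m>2L$, Theorem 2 applies to the coefficients prescribed in [1] without modification. For two layers, the guarantee in [1] is $n^{-1/2}$, and no $k$ improves this order on a square grid. The periodic design gives $n^{-2/3}$, and no design has a better order.

### 4.2 Locating a disk anomaly

**Inverse problem.** In the third example of [1], $\theta$ is the center of a disk $D_\theta$ of known radius and conductivity. We let $\theta$ range over a closed square for which the disks stay away from $\partial B$. Then $\mathcal G$ is smooth. To see this, pull the equation back by a smooth family of diffeomorphisms that translate the disk and fix a neighborhood of $\partial B$.

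**Continuity estimate.** The modulus used in [1] is a multiple of $|D_\theta\triangle D_{\theta'}|^{1/4}$. The area is a concave nondecreasing function of $|\theta-\theta'|$ that vanishes at zero, so (G1) holds with $\gamma=\frac14$. The larger modulus $C\|\theta-\theta'\|_\infty^{1/4}$ is also admissible in (1), and it gives the weights of (G2).

**Error estimates.** The estimates of [1] give the order $n^{-1/8}$. With the second modulus, and $F(u_\theta)$ replaced by a constant upper bound, Theorem 1(b) and Lemma 4 give $O(n^{-2/3})$. If (C) holds for the chosen current and electrodes, neither modulus allows a better order. We have not verified (C) for this example.

## 5 Discussion

The approximation property of [1] controls the distance to each neighbor. For a smooth observation map, the error also depends on how well the displacements of the neighbors cancel. Proposition 1 reduces their weighted sum to the size of one term, and Lemmas 2 and 3 show that no design can go further. Balancing the remaining term against curvature gives the exponent $2/(d+1)$.

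This limit comes from the formula for the coefficients. For arbitrary convex coefficients chosen independently of the data, (4) gives only $|e|\ge c\operatorname{dist}(\theta,\mathcal D)^2$ on $U$, and hence $\mathcal E\ge cn^{-2/d}$. Multilinear interpolation attains that order, which is the familiar saturation of positive operators [16].

The results have several restrictions. The noise level and the dimension are fixed, and we do not track how the constants depend on them. The posterior lower bounds concern the average over the data, and ties between neighbors are resolved by a fixed order. Two questions are left open: whether the lower bound at $\gamma=1$ holds for every norm, and whether any design attains it for the Euclidean norm.
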